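# A Unified Reduction from Stationary Points to PL Minimization, with Tight Rates for Stochastic and Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic and federated methods usually come in pairs. One concerns stationary points. The other assumes the Polyak–Łojasiewicz (PL) condition and matches what restarting the first would give. We prove a converse to restarting. A single black-box construction turns hard instances of the stationarity problem, one for each halving of the optimality gap, into one smooth, globally PL function whose complexity is at least the sum of theirs. The instances must satisfy a growth condition, which holds for every function that varies by at most the gap bound. The construction works in every first-order model that is closed under changes of variables and restarts and allows boundedly many queries in bounded time. For sampling oracles with exact function values, the two problems become equivalent up to absolute constants in the parameters.

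We deduce three dimension-free minimax rates for randomized methods, valid when the condition number $\kappa$ and the ratio $\Delta/\epsilon$ of initial gap to accuracy exceed absolute constants.

- Under expected smoothness, the known PL rate of SGD is optimal in all parameters.
- For $n$ nonnegative smooth losses with a common zero, the complexity is $\Theta(\kappa\sqrt{\min\{n,\kappa\}}\log\frac{\Delta}{\epsilon})$. On large data sets the optimal power of $\kappa$ is therefore $3/2$.
- For $32\le m\le\kappa^2$ workers with worst-case independent $\omega$-compressors and free initial gradients, the number of rounds is $\Theta((\kappa+\omega\kappa/\sqrt m)\log\frac\Delta\epsilon)$. We also find the rate under interpolation for all $m\ge32$.

## 1 Introduction

We study the complexity of the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\}.\tag{1.1}$$

Worker $i$ has access only to its own smooth, possibly nonconvex loss $f_i$, and the losses need not be similar. Without further structure, one looks for a $\delta$-stationary point, meaning $\|\nabla f(x)\|\le\delta$. If $f$ satisfies the PL condition [18, 10], one looks for a point with $f(x)-f^*\le\epsilon$.

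Li and Richtárik [14] analyzed a large family of methods for both tasks under one parametric assumption. Their two main theorems mirror each other. For an unbiased estimator satisfying the expected smoothness condition of [11],

$$\mathbb E\|g(x)\|^2\le 2A(f(x)-f^*)+B\|\nabla f(x)\|^2+C,\tag{1.2}$$

their iteration counts are of order

$$\frac{L\Delta}{\delta^2}\Big(B+\frac{A\Delta+C}{\delta^2}\Big)\qquad\text{and}\qquad \kappa\Big(B+\frac A\mu\Big)\log\frac\Delta\epsilon+\frac{\kappa C}{\mu\epsilon}.$$

Here $L$ is the smoothness constant, $\mu$ is the PL constant, $\kappa=L/\mu$, and $\Delta$ bounds the initial gap. The second expression is the first with $\delta^2=\mu\Delta$, summed over successive halvings of $\Delta$. This is the cost of restarting a stationarity method, as in [19].

A PL function has no spurious stationary points, so one might hope to do better than restarting. We ask whether the correspondence comes from the proof technique or from the two problems themselves.

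### 1.1 Single machine setting and earlier lower bounds

On a single machine, the objective has the online form $f=\mathbb E_\xi f_\xi$ or the finite-sum form

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1.3}$$

Lower bounds for stationarity were proved by Carmon et al. [4] and Arjevani et al. [1]. Under the PL condition, each oracle has so far received its own construction:

- Yue, Fang and Lin [21] proved $\Omega(\kappa\log\frac\Delta\epsilon)$ for deterministic methods with exact gradients.
- Bai, Liu and Luo [2] treated finite sums for linear-span methods, and Peng, Tang and Jia [17] settled them for randomized methods.
- Masiha, Kiyavash and Thiran [15] proved that the term $\kappa C/(\mu\epsilon)$ is necessary under bounded variance.
- Ou and Wang [16] studied heavy-tailed noise.

For compressed communication, Huang et al. [9] gave nonconvex lower bounds with correlated compressors, and He, Huang and Yuan [8] gave convex lower bounds with independent ones.

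We know of no earlier general reduction from stationarity to PL minimization. We also know of no tight bound for the standard model of overparameterized learning, in which nonnegative smooth losses have a common zero and a PL average. There, SGD is guaranteed to need only $O(\kappa^2\log\frac\Delta\epsilon)$ steps [3].

### 1.2 Our contributions

We give one lower-bound theorem that plays the role for PL lower bounds that [14] plays for upper bounds.

**Generality:** Theorem 1 takes arbitrary hard distributions for the stationarity problem, subject to the growth condition in Definition 1, and produces a hard PL distribution. It uses no chain structure in its inputs. It passes the oracle noise through contractions, and it applies to every model satisfying Assumption 4.

**Equivalence:** Theorem 2 combines this with restarting. For sampling oracles with exact values, and any class of gradient noise closed under contractions, the complexity of PL minimization is the sum of the stationarity complexities over all scales, up to absolute constants in the parameters.

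**Sharpness:** One stationarity instance then yields all the lower bounds in Table 1.

*Table 1: Minimax complexity under the PL condition, for $\kappa$ and $\Delta/\epsilon$ above absolute constants and unrestricted dimension. We write $\mathsf L=\log(\Delta/\epsilon)$.*

| Setting | Earlier results | Minimax complexity | Result |
|---|---|---|---|
| Expected smoothness (1.2) | upper bound [11, 14]; lower bound for the $C$ term [15] | $\kappa(B+A/\mu)\mathsf L+\frac{\kappa C}{\mu\epsilon}$ | Cor. 1 |
| Finite sum, interpolation | upper bounds $\kappa^2\mathsf L$ [3] and $(n+\sqrt n\kappa)\mathsf L$ [13] | $\kappa\sqrt{\min\{n,\kappa\}}\,\mathsf L$ | Cor. 2 |
| Compression, $32\le m\le\kappa^2$ | upper bound [7, 20] | $(\kappa+\omega\kappa/\sqrt m)\mathsf L$ | Cor. 3(i) |
| Compression, interpolation, $m\ge32$ | upper bound $(\kappa+\omega\kappa^2/m)\mathsf L$ [14], and that of [7, 20] | $\big(\kappa+\frac{\omega\kappa}{m}\sqrt{\min\{m,\kappa\}}\big)\mathsf L$ | Cor. 3(ii) |

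Several ingredients are borrowed. Hidden random directions are standard [4], and geometrically shrinking stages appear in [21]. The instance in Appendix B spreads each hidden direction over the components, an idea of [17], and activates one noisy link at a time, as in [1]. Our upper bound under interpolation uses the STORM estimator [5]. The new part is the reduction in Appendix A.

## 2 Notation and Assumptions

### 2.1 Notation

We write $a\wedge b=\min\{a,b\}$ and $t_+=\max\{t,0\}$. The relation $a\lesssim b$ hides an absolute constant. The letter $c$ denotes a sufficiently small absolute constant that may change between occurrences. All methods start at the origin.

The symbols $\|\nabla^2 f(x)\|$ and $\|D^2\pi(x)\|$ denote local Lipschitz constants of the first derivative. They obey the usual product and chain rule bounds. Every nonnegative $\beta$-smooth function $V$ satisfies

$$\|\nabla V\|^2\le2\beta V.\tag{2.1}$$

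We fix the step function $\theta$ that equals $0$ for $t\le0$, equals $3t^2-2t^3$ on $[0,1]$, and equals $1$ for $t\ge1$. It is $6$-smooth, $\theta(\frac12)=\frac12$, and

$$0\le\theta'\le\tfrac32,\qquad \theta'\ge1\text{ on }[\tfrac14,\tfrac34],\qquad(\theta')^2\ge1-\theta\text{ on }[\tfrac12,\infty).\tag{2.2}$$

### 2.2 Assumptions

**Assumption 1 ($L$-smoothness).** The gradient of the function is $L$-Lipschitz.

**Assumption 2 ($\mu$-PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $f^*=\inf f$.

**Assumption 3 (Interpolation).** Every $f_i$ is nonnegative, and $f^*=0$.

The next definition describes the inputs of the reduction.

**Definition 1 (Stationarity class).** The class $\mathcal F(L,\Delta,\delta)$ consists of the $L$-smooth functions with $f(0)=0$, $\|\nabla f(0)\|>\delta$, and

$$-\Delta\le f(x)\le\Delta\big(1+\|\nabla f(x)\|^2/\delta^2\big)\quad\text{for all }x.\tag{2.3}$$

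Only the right-hand inequality goes beyond the usual setting. It prevents nearly stationary points from lying far above the starting value. It holds whenever $|f|\le\Delta$. It also holds for $f=\varphi+\frac\lambda2\|x\|^2$ when $|\varphi|\le\Delta/2$, $\|\nabla\varphi\|^2\le\lambda\Delta/2$ and $\lambda\ge\delta^2/\Delta$. Up to constants, this is the form of the hard instances in [4, 1].

An *instance* is an objective $f$ together with an oracle

$$O(x,\xi)=\big(f(x)+h(x,\xi),\ \nabla f(x)+\nu(x,\xi)\big).$$

The *seed* $\xi$ ranges over a fixed set, and $(h,\nu)$ is the *error*. We speak of *sampled losses* when $\nu=\nabla_xh$. For (1.1) and (1.3), the seed is the index $i$ and $h(\cdot,i)=f_i-f$.

A *method* makes a sequence of calls. Each call has a seed, a finite list of points and a time, and the times are nonnegative and nondecreasing. A call is a measurable function of the earlier answers and the randomness used so far, defined for every sequence of answers. A *model* is a set of methods.

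**Assumption 4 (Model).**

1. *Change of variables.* Let $\pi$ and $\Phi$ be fixed measurable maps. If each query $z$ of a method in the model is replaced by $\pi(z)$, and the method is handed $\Phi(z,\xi,O(\pi(z),\xi))$, the resulting method is in the model.
2. *Restart.* Fix the history of a method up to a call at time $t$. The rest of the run, with $t$ subtracted from its times, is a method in the model.
3. *Finiteness.* For every $K$, at most $\bar M(K)<\infty$ points are queried before time $K$.

Fix any integer $M\ge2$. In the *incremental model*, the $t$-th call has time $t$ and evaluates a freely chosen seed at up to $M$ points. The *sampling model* is the same, except that each seed is drawn afresh from a fixed distribution on a countable set and is revealed after the points are chosen. Both satisfy Assumption 4, as does the federated model of Section 4.

A *prior* $\mathcal P$ is a finitely supported distribution on instances of one dimension. Given a target set for each instance, let $T$ be the first time a target point is queried, and put

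$$\mathfrak m(\mathcal P,K)=\inf_{\text{methods in the model}}\mathbb E[T\wedge K].$$

## 3 Main Theorems and Single Machine Special Cases

### 3.1 Main theorems

Throughout this subsection, $0<\mu\le L$, $\Delta_1>0$, and

$$\Delta_j=2^{1-j}\Delta_1,\qquad\delta_j=\sqrt{\mu\Delta_j},\qquad R_j=\sqrt{\Delta_j/\mu}.$$

**Theorem 1 (Main theorem).** *There is an absolute constant $c_0\in(0,1)$ with the following property. For $j=1,\dots,J$, let $\mathcal P_j$ be a prior in dimension $d_j$, with objectives $f_j\in\mathcal F(L,\Delta_j,\delta_j)$ and errors $(h_j,\nu_j)$ satisfying $h_j(0,\cdot)=0$. For every integer $D\ge1$, one can build from independent draws of these priors a prior $\mathcal P$ in the variable $z=(z_1,\dots,z_J)$, $z_j\in\mathbb R^{d_j+2D}$, such that the following hold.*

**(i) Objective.** *The objective $F$ is $L$-smooth and $c_0\mu$-PL on the whole space, with $\min F=0$ and $F(0)\le\Delta_1/c_0$.*

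**(ii) Oracle.** *There are maps $\pi_j$ into $\mathbb R^{d_j}$ and $L$-smooth functions $G_j\ge0$, both depending only on $z_j$, with*

$$\sum_jG_j\le F,\qquad\|D\pi_j\|\le1,\qquad\|D^2\pi_j\|\le\frac1{R_j+\|\pi_j\|}.$$

*Let $\mathcal E_j(z,\xi)=\big(h_j(\pi_j(z),\xi),\,D\pi_j(z)^\top\nu_j(\pi_j(z),\xi)\big)$. The error of the new oracle may be chosen by any one of three rules:*

- *(a) it is $\sum_j\mathcal E_j$;*
- *(b) at each $z$ it is zero or a single $\mathcal E_j$, with $j$ independent of $\xi$;*
- *(c) for sampled losses, it is the value and gradient of $\sum_j\theta(G_j/\Delta_j)\,h_j(\pi_j,\xi)$.*

*The answers at the origin are the same for all instances of $\mathcal P$.*

**(iii) Hardness.** *Take the $\delta_j$-stationary points as the target for $\mathcal P_j$, and $\{F<\Delta_J\}$ as the target for $\mathcal P$. In every model satisfying Assumption 4, for all $K_1,\dots,K_J>0$ and $K=\sum_jK_j$,*

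$$\mathfrak m(\mathcal P,K)\ \ge\ \sum_{j=1}^J\mathfrak m(\mathcal P_j,K_j)-JK\bar M(K)e^{-D/8}.$$

The last term is negligible once $D$ is logarithmic in $JK\bar M(K)$.

Each rule preserves a different property. Rule (b) preserves bounds on the size of the noise. Rule (c) makes the noise vanish at the minimizers. Rule (a) preserves smoothness: if each $h_j(\cdot,\xi)$ is $\beta$-smooth with $\|\nabla h_j(0,\xi)\|\le\beta R_j$, then the new error is $2\beta$-smooth by the chain rule.

The construction has three steps.

1. We attach to $f_j$ a hidden cone along which the objective descends to zero. A slope toward this cone is added only at the $\delta_j$-stationary points of $f_j$. The result is PL, but a method cannot distinguish it from $f_j$ plus a quadratic until it finds such a point.
2. We place this function inside a second hidden cone, so that it cannot be examined early.
3. We let progress in block $j$ reveal the entrance to block $j+1$.

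We next state the equivalence. A *noise class* $\mathcal N$ is a nonempty family of maps from seeds to Euclidean spaces that is closed under composition with linear maps of norm at most one. Examples are centered noise with a bounded $p$-th moment, and bounded noise with or without bias. An instance has *type* $\mathcal N$ if $h=0$ and $\nu(x,\cdot)\in\mathcal N$ for every $x$.

In the sampling model, let $\mathrm{Stat}(L,\Delta,\delta)$ be the supremum of $\mathfrak m(\mathcal P,K)$ over all $K$ and all priors of type $\mathcal N$ on $\mathcal F(L,\Delta,\delta)$, with the $\delta$-stationary points as the target. Define $\mathrm{PL}(L,\mu,\Delta,\epsilon)$ in the same way for $L$-smooth $\mu$-PL objectives with $\min F=0$ and $F(0)\le\Delta$, with target $\{F<\epsilon\}$.

**Theorem 2 (Equivalence).** *For every noise class,*

$$\mathrm{PL}(L,2\mu,\Delta_1,\Delta_J)-1\ \le\ \sum_{j=1}^J\mathrm{Stat}(L,\Delta_j,\delta_j)\ \le\ \mathrm{PL}(L,c_0\mu,\Delta_1/c_0,\Delta_J).$$

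**Remark:** The reduction increases the dimension, and $F$ is only guaranteed to have a Lipschitz gradient. We make no claim about fixed dimension, Lipschitz Hessians, or stationarity instances that violate (2.3).

### 3.2 Special cases on a single machine

From now on, $f$ is $\mu$-PL, $f(0)-f^*\le\Delta$, $\kappa\ge1/c$ and $\epsilon\le c\Delta$. The *minimax complexity* of a class is the least expected time in which a randomized method can guarantee $\mathbb Ef(\hat x)-f^*\le\epsilon$ on every instance of the class, in every dimension.

#### 3.2.1 Expected smoothness

**Corollary 1 (Expected smoothness).** *Let $A,C\ge0$ and $B\ge1$. For $L$-smooth objectives with unbiased stochastic gradients satisfying (1.2), the minimax number of oracle calls is*

$$\Theta\Big(\kappa\Big(B+\frac A\mu\Big)\log\frac\Delta\epsilon+\frac{\kappa C}{\mu\epsilon}\Big).$$

Thus SGD is optimal under (1.2). The necessity of the last term is due to [15], and our proof recovers it.

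#### 3.2.2 Interpolation

Interpolating $L$-smooth losses satisfy (1.2) with $A=L$, $B=1$ and $C=0$. By Corollary 1, a method that relies only on this fact cannot improve on $\kappa^2$. Using the smoothness of the individual losses saves exactly a factor $\sqrt\kappa$ on large data sets.

**Corollary 2 (Interpolation).** *For (1.3) with $L$-smooth losses satisfying Assumption 3, the minimax complexity in the incremental model is*

$$\Theta\Big(\kappa\sqrt{\min\{n,\kappa\}}\,\log\frac\Delta\epsilon\Big).$$

*For the online form in the sampling model, it is $\Theta(\kappa^{3/2}\log\frac\Delta\epsilon)$ in the worst case over data distributions.*

We state the upper bound in a form that also covers compression. Suppose that one unit of time yields an estimate $\mathrm{Est}(a_i)$ of the mean of vectors $a_i$. Suppose that it is unbiased, with variance at most $V$ times the mean of $\|a_i\|^2$. Sampling one index gives $V=1$.

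> **Algorithm 1** (the estimator of [5] with constant parameters)
>
> 1. Set $\alpha=1/(1+8V\kappa)$ and $\eta=1/\big(L(2+\sqrt{8V/\alpha})\big)$.
> 2. Let $g^0$ be the average of $\lceil1/\alpha\rceil$ independent copies of $\mathrm{Est}(\nabla f_i(x^0))$.
> 3. For $t=0,1,\dots$, set $x^{t+1}=x^t-\eta g^t$ and
> $$g^{t+1}=(1-\alpha)g^t+\mathrm{Est}\big(\nabla f_i(x^{t+1})-(1-\alpha)\nabla f_i(x^t)\big).$$

**Proposition 1.** *For $L$-smooth losses satisfying Assumption 3 with a $\mu$-PL average, Algorithm 1 reaches $\mathbb Ef(x^t)\le\epsilon$ in time $O((\kappa+V\kappa^{3/2})\log\frac\Delta\epsilon)$.*

The proof is a standard Lyapunov argument. Related bounds under bounded variance appear in [13, 6].

## 4 Federated Optimization with Compressed Communication

### 4.1 Compression operators and the federated model

An *$\omega$-compressor* is a random map $\mathcal C$ with $\mathbb E\mathcal C(a)=a$ and $\mathbb E\|\mathcal C(a)-a\|^2\le\omega\|a\|^2$. A round has three steps:

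1. Each worker evaluates its loss and gradient at up to $M$ adaptively chosen points.
2. Each worker sends one vector of its choice through a fresh, independent compressor.
3. The server broadcasts without restriction.

The time of a call is the number of completed rounds. The number $M$ is arbitrary and affects only the dimension of our hard instances.

For lower bounds we use the *erasure compressor*, which returns $(1+\omega)a$ with probability $1/(1+\omega)$ and $0$ otherwise. Treating compression as a random loss of information follows [9, 8]. In the *federated model*, messages of any dimension pass through this compressor.

This model satisfies Assumption 4. Each worker can apply $\pi$ and $\Phi$ locally. After a history is fixed, the states of all parties are constants and the remaining erasures are fresh.

### 4.2 Round complexity under the PL condition

**Corollary 3 (Federated optimization).** *Consider (1.1) with $m\ge32$ and $L$-smooth losses, and let the server know the gradients at the origin. In the worst case over independent $\omega$-compressors, the minimax number of rounds is as follows.*

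*(i) If $m\le\kappa^2$, it is*

$$\Theta\Big(\Big(\kappa+\frac{\omega\kappa}{\sqrt m}\Big)\log\frac\Delta\epsilon\Big).$$

*(ii) Under Assumption 3, for every $m\ge32$, it is*

$$\Theta\Big(\Big(\kappa+\frac{\omega\kappa\sqrt{\min\{m,\kappa\}}}{m}\Big)\log\frac\Delta\epsilon\Big).$$

Part (i) shows that the PL rate of MARINA [7] and DASHA [20] is optimal in this range, even among methods with local steps and arbitrary messages. Part (ii) concerns the case $\Delta_f^*=0$ of [14], where directly compressed gradient descent has the compression term $\omega\kappa^2/m$. For $m\ge\kappa$, the optimal term is $\omega\kappa^{3/2}/m$.

## A Proofs of the Main Theorems

Rescaling the variables by $\sqrt L$ reduces Theorem 1 to the case $L=1$ and $\mu\le1$. In Sections A.2 and A.3 we fix one scale $\Delta$ and put $\delta=\sqrt{\mu\Delta}$ and $R=\sqrt{\Delta/\mu}$. Then $\delta=\mu R$ and $\delta\le\sqrt\Delta\le R$.

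Two functions agree *to first order* at a point if their values and gradients agree there.

### A.1 Hidden cones

For a unit vector $u\in\mathbb R^D$, define

$$\ell_u(v)=(2\langle u,v\rangle-\|v\|)_+,\qquad\mathcal K(u)=\{v:\ell_u(v)>0\}.$$

On the cone $\mathcal K(u)$ we have $\ell_u\le\langle u,v\rangle\le\|v\|$ and $\nabla\ell_u=2u-v/\|v\|$. Hence $1\le\|\nabla\ell_u\|\le3$ and $\|\nabla^2\ell_u\|\le1/\|v\|$ there. Off the cone we set $\nabla\ell_u=0$. It follows that $\ell_u^2$ is $20$-smooth, with gradient $2\ell_u\nabla\ell_u$.

A *random key* is a uniform element of $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, for every fixed $v$,

$$\mathbb P(v\in\mathcal K(u))\le e^{-D/8}.\tag{A.1}$$

**Lemma 1 (Cone).** *Write $\ell=\ell_u(v)$. Let $\eta\ge0$, with $\eta=0$ if $\ell=0$, and put $W=2v-(2\ell+\eta)\nabla\ell$. Then*

$$\|W\|^2\ge4(\|v\|^2-\ell^2)+\eta^2\qquad\text{and}\qquad\langle W,u\rangle\le\tfrac12\|W\|.$$

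*Proof.* Off the cone, $W=2v$ and both claims are immediate. On the cone, put $a=2\ell+\eta$. Since $\langle v,\nabla\ell\rangle=\ell$ and $\|\nabla\ell\|\ge1$,

$$\|W\|^2\ge4\|v\|^2-4a\ell+a^2=4(\|v\|^2-\ell^2)+\eta^2.$$

Next let $t=\langle u,v\rangle/\|v\|\in(\frac12,1]$ and $\alpha=2\|v\|+a$, so that $W=\alpha v/\|v\|-2au$. We have

$$\frac a\alpha\ge\frac{\ell}{\|v\|+\ell}=\frac{2t-1}{2t}.$$

Therefore $\langle W,u\rangle\le\alpha(1-t)^2/t\le\alpha(1-t)$. The component of $W$ orthogonal to $u$ has norm $\alpha\sqrt{1-t^2}\ge\sqrt3\,\alpha(1-t)$. This gives the second claim. ∎

The second claim lets us add a slope along $u$ without cancellation. If $\langle X,u\rangle\le\frac12\|X\|$ and $\beta\ge0$, then

$$\|X-\beta u\|^2\ge\|X\|^2-\beta\|X\|+\beta^2\ge\tfrac12(\|X\|^2+\beta^2).\tag{A.2}$$

### A.2 Turning stationary points into exits

**Lemma 2 (Exit).** *Let $f\in\mathcal F(1,\Delta,\delta)$, let $u\in\mathbb R^D$ be a unit vector, and put*

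$$P(x,y)=2\Delta+f(x)+\|y\|^2\ge\Delta.$$

*There is an $O(1)$-smooth function $E(x,y)$ with $\min E=0$ and $\|\nabla E\|^2\gtrsim\mu E$ everywhere. It agrees with $P$ to first order wherever $y\notin\mathcal K(u)$ and $\|\nabla f(x)\|>\delta$. In particular, $E(0)=2\Delta$.*

*Proof.* We first need a smooth indicator of the stationary points. The theorem of Lasry and Lions [12] gives the following in every dimension. If $p$ is bounded and $1$-Lipschitz and $\lambda>0$, then

$$q(x)=\sup_a\inf_{b}\Big\{p(b)+\frac{\|a-b\|^2}{2\lambda}-\frac{\|a-x\|^2}{\lambda}\Big\}$$

is $1$-Lipschitz and $(2/\lambda)$-smooth, and $p-\lambda/2\le q\le p$.

Apply this with $p=\|\nabla f\|\wedge\delta$ and $\lambda=\delta/2$, and set $\chi=\theta(3-4q/\delta)$. Then $\chi=1$ where $\|\nabla f\|\le\delta/2$, and $\chi=0$ where $\|\nabla f\|\ge\delta$. Also $\|\nabla\chi\|\le6/\delta$ and $\|\nabla^2\chi\|\lesssim\delta^{-2}$.

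With $\gamma=1/48$, define

$$N=2\ell_u(y)^2+\gamma\delta^2\chi(x)\,\theta\Big(\frac12+\frac{\langle u,y\rangle}\delta\Big),\qquad E=\frac{(P-N)_+^2}{P}.$$

Both $P$ and $N$ are nonnegative and $O(1)$-smooth. With $\tau=N/P$,

$$E=(1-\tau)_+^2P,\qquad\nabla E=(1-\tau)_+W,\qquad W:=(1+\tau)\nabla P-2\nabla N.$$

At the points named in the lemma, $N=0$ and hence $\nabla N=0$. This gives the agreement with $P$. Also $E(0,tu)=0$ for large $t$.

*Smoothness.* Where $\tau\le1$, inequality (2.1) gives $\|\nabla P\|+\|\nabla N\|\lesssim\sqrt P$ and $\|\nabla\tau\|\lesssim1/\sqrt P$. Thus $\|\nabla^2E\|\lesssim1$ there. Where $\tau>1$, the function $E$ vanishes locally.

*PL inequality.* It suffices to prove $\|W\|^2\gtrsim\mu P$ when $\tau<1$. The $y$-component of $W$ is

$$W_y=(1+\tau)\big[2y-(2\ell+\eta)\nabla\ell\big]-2\gamma\delta\chi\theta'u,\qquad\eta=\Big(\frac8{1+\tau}-2\Big)\ell\ge2\ell.$$

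By Lemma 1 and (A.2),

$$\|W_y\|^2\ge2\|y\|^2+2(\gamma\delta\chi\theta')^2.$$

The $x$-component $W_x$ differs from $(1+\tau)\nabla f$ by at most $12\gamma\delta=\delta/4$. There are two cases.

- If $\|\nabla f\|\ge\delta/2$, then $\|W_x\|\ge\|\nabla f\|/2\ge\delta/4$.
- Otherwise $\chi=1$. Then either $\|y\|\ge\delta/4$, or $\theta'\ge1$ by (2.2). So $\|W_y\|\gtrsim\delta$.

In both cases $\|W\|^2\gtrsim\delta^2+\|\nabla f\|^2+\|y\|^2$. Finally, (2.3) gives $\mu P\le3\delta^2+\|\nabla f\|^2+\|y\|^2$. ∎

### A.3 Hiding an instance behind an entrance

Write $w=(x,y)$, and put

$$r=\sqrt{\Delta+\|w\|^2},\qquad\rho=\sqrt{R^2+\|w\|^2}\ge r.$$

By Lemma 2 and (2.1), there is an absolute constant $\Gamma\ge1$ such that $\|\nabla E(sw)\|\le\Gamma r$ and $E(sw)\lesssim r^2$ for all $s\in[0,1]$. For $t\ge0$, define

$$s=\theta\Big(\frac t\rho-1\Big),\qquad\tilde s=\theta\Big(\frac{t-2\rho}r\Big),\qquad Q=4\Gamma r^2,\qquad b(t)=\mu\big(5R-\sqrt{\delta^2+t^2}\big)_+^2,$$

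$$H(w,t)=E(sw)+(2-s-\tilde s)Q+b(t).$$

As $t$ grows, the gate $s$ first switches the instance on, while the penalty $Q$ holds $w$ near the origin. The gate $\tilde s$ then removes the penalty. For a unit vector $e\in\mathbb R^D$, we substitute $t=\ell_e(v)$ and set

$$G(w,v)=H(w,\ell_e(v))+\|v\|^2-\ell_e(v)^2,\qquad\pi(w,v)=s\,x.$$

**Lemma 3 (Entrance).** *Let $Z=\{\|w\|^2<\Delta,\ \|v\|<\delta/4\}$.*

1. *$G$ is $O(1)$-smooth, $G\ge E(sw)$ and $\min G=0$. Also $\|D\pi\|\lesssim1$ and $\|D^2\pi\|\lesssim1/(R+\|\pi\|)$.*
2. *$\langle\nabla_vG,e\rangle\le\frac12\|\nabla G\|$ everywhere.*
3. *$\|\nabla G\|^2\gtrsim\mu G$ outside $Z$, and $G\lesssim\Delta$ on $Z$.*
4. *If $\langle e,v\rangle\le R$ or $v\notin\mathcal K(e)$, then $G\ge\Delta$. In the latter case $\pi$ vanishes near $(w,v)$, and $G$ agrees to first order with $2\Delta+2Q+b(0)+\|v\|^2$, which does not depend on $f$, $u$ or $e$.*

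*Proof.* *Part 1.* Where either gate is not locally constant, we have $\rho\le\ell_e(v)\le3\rho$. There $\|v\|\ge\rho$, so $\|\nabla^2\ell_e\|\le1/\rho$. It follows that

$$\|\nabla s\|\lesssim\rho^{-1},\quad\|\nabla^2s\|\lesssim\rho^{-2},\quad\|\nabla\tilde s\|\lesssim r^{-1},\quad\|\nabla^2\tilde s\|\lesssim r^{-2}.$$

So the map $(w,v)\mapsto sw$ has first derivative $O(1)$ and second derivative $O(1/\rho)$. This proves the bounds on $\pi$, because $R+\|\pi\|\le2\rho$. Since $\|\nabla E(sw)\|\le\Gamma\rho$, the function $E(sw)$ is $O(1)$-smooth. So is $(2-s-\tilde s)Q$.

The function $\sqrt{\delta^2+\ell_e^2}$ has gradient $O(1)$ and second derivative $O(1/\delta)$. Hence $b(\ell_e)$ has second derivative $O(\mu+\mu R/\delta)=O(1)$.

All terms of $G$ are nonnegative. They all vanish when $E(w)=0$ and $v=te$ with $t$ large.

*Part 4.* In both cases $\ell_e(v)\le\rho$, so $s=\tilde s=0$ and $G\ge2Q\ge\Delta$. Near a point with $\ell_e(v)=0$, both gates vanish and $G$ depends on $\ell_e$ only through $\ell_e^2$. The value and gradient of $\ell_e^2$ are zero at that point.

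*Part 2.* Put $\eta=-\partial_tH=\eta_1+\eta_2+\eta_3$, where

$$\eta_1=\frac{Q-\langle\nabla E(sw),w\rangle}{\rho}\,\theta'\Big(\frac t\rho-1\Big),\qquad\eta_2=4\Gamma r\,\theta'\Big(\frac{t-2\rho}r\Big),\qquad\eta_3=-b'(t).$$

All three are nonnegative and vanish at $t=0$. Since $\nabla_vG=2v-(2\ell_e+\eta)\nabla\ell_e$, Lemma 1 proves part 2. It also gives

$$\|\nabla G\|^2\ge\|\nabla_wH\|^2+\eta^2+4(\|v\|^2-t^2),\qquad t=\ell_e(v).\tag{A.3}$$

*Part 3.* We always have $H\lesssim r^2$, which gives the bound on $Z$. By (A.3), it remains to show $\mu H\lesssim\|\nabla G\|^2$ outside $Z$. Differentiation gives

$$\nabla_wH=s\nabla E(sw)+8\Gamma(2-s-\tilde s)w+\lambda w,\qquad\lambda=\eta_1\frac t{\rho^2}+\eta_2\Big(\frac2\rho+\frac{t-2\rho}{r^2}\Big).$$

We have $t\le2\rho$ where $\eta_1\ne0$, and $0\le t-2\rho\le r$ where $\eta_2\ne0$. Hence $\lambda\ge0$ and $\lambda\|w\|\le3\eta$.

*Case 1: $\tilde s>\frac12$.* Then $s=1$ and $H=E(w)+(1-\tilde s)Q+b(t)$. By (2.2), $\eta_2\ge4\Gamma r\sqrt{1-\tilde s}$. Therefore

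$$(1-\tilde s)Q\le\eta^2\qquad\text{and}\qquad8\Gamma(1-\tilde s)\|w\|\le2\eta.$$

The second bound gives $\|\nabla E(w)\|\le\|\nabla_wH\|+5\eta$, so $\mu E(w)\lesssim\|\nabla G\|^2$ by Lemma 2. Finally $t\ge2R\ge\delta$, which gives $\eta_3^2\ge2\mu b(t)$.

*Case 2: $\tilde s\le\frac12$ and $\|w\|^2\ge\Delta$.* The component of $\nabla_wH$ along $w$ is at least $4\Gamma\|w\|-\Gamma r\ge r$. Hence $H\lesssim r^2\le\|\nabla G\|^2$.

*Case 3: $\tilde s\le\frac12$ and $\|w\|^2<\Delta$.* Here $H\lesssim\Delta$. Also $t\le2\rho+r/2$ and $r\le\rho\le\sqrt2R$, so $\sqrt{\delta^2+t^2}\le4R$. Thus

$$\eta_3\ge\frac{2\delta t}{\sqrt{\delta^2+t^2}}\ge t\wedge\delta.$$

By (A.3), $\|\nabla G\|^2\ge\|v\|^2\wedge\delta^2$. Outside $Z$ this is at least $\delta^2/16\gtrsim\mu H$. ∎

### A.4 Proof of Theorem 1

Draw the $J$ instances independently. Draw independent random keys $u_1,\dots,u_J$ and $e_2,\dots,e_J$, and fix a unit vector $e_1$. Write $z_j=(x_j,y_j,v_j)$. Let $G_j$, $\pi_j$ and $Z_j$ be given by Lemma 3 for $(f_j,\Delta_j,u_j,e_j)$. Define

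$$F=\sum_{j=1}^J\Big[G_j+\delta_j^2(1-\sigma_j\theta_j)\Big],\qquad\theta_j=\theta\Big(\frac12+\frac{\langle e_j,v_j\rangle}{\delta_j}\Big),$$

where $\sigma_1=1$ and $\sigma_j=1-\theta(G_{j-1}/\Delta_{j-1})$ for $j\ge2$.

**Smoothness.** By (2.1), $\|\nabla\sigma_j\|\lesssim\Delta_{j-1}^{-1/2}\le\delta_j^{-1}$ and $\|\nabla^2\sigma_j\|\lesssim\delta_j^{-2}$. So each summand is $O(1)$-smooth. The summands with even $j$ involve disjoint sets of variables, and so do those with odd $j$. Hence $F$ is $O(1)$-smooth.

**Size.** For $j\ge2$, (2.2) gives $\delta_j^2(1-\sigma_j)\le G_{j-1}$. If $\theta_j<1$, then $\langle e_j,v_j\rangle<\delta_j/2$, so $G_j\ge\Delta_j\ge\delta_j^2$ by Lemma 3(4). Since $1-\sigma_j\theta_j\le(1-\sigma_j)+(1-\theta_j)$, we obtain

$$\sum_jG_j\le F\le3\sum_jG_j.\tag{A.4}$$

Thus $\min F=0$ and $F(0)\lesssim\Delta_1$.

**PL inequality.** Let $\theta_j'$ be $\theta'$ evaluated at the argument of $\theta_j$. Since $\sigma_{j+1}$ is a nonincreasing function of $G_j$,

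$$\nabla_{z_j}F=(1+\lambda_j)\nabla G_j-\delta_j\sigma_j\theta_j'\,(0,0,e_j)\qquad\text{for some }\lambda_j\ge0.$$

Lemma 3(2) and (A.2) give

$$\|\nabla_{z_j}F\|^2\ge\tfrac12\|\nabla G_j\|^2+\tfrac12(\delta_j\sigma_j\theta_j')^2.\tag{A.5}$$

By Lemma 3(3), the sum of $\mu G_j$ over the blocks with $z_j\notin Z_j$ is $O(\|\nabla F\|^2)$. If other blocks exist, let $i$ be the first index with $z_i\in Z_i$. The sum of $\mu G_j$ over those blocks is $O(\mu\Delta_i)$. There are two cases.

- If $\sigma_i\ge\frac12$, then $\|\nabla F\|^2\ge\mu\Delta_i/8$ by (A.5), because $\theta_i'\ge1$ on $Z_i$.
- If $\sigma_i<\frac12$, then $i>1$ and $G_{i-1}>\Delta_{i-1}/2=\Delta_i$. Since $z_{i-1}\notin Z_{i-1}$, we again get $\|\nabla F\|^2\gtrsim\mu\Delta_i$.

With (A.4), this proves $\|\nabla F\|^2\gtrsim\mu F$.

Replacing $z$ by $cz$ now gives (i) and the bounds in (ii). This substitution does not affect the rest of the proof, so we omit it from the notation.

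**The oracle.** Call block $j$ *open* at $z$ if $v_j\in\mathcal K(e_j)$, and *closed* otherwise. Rules (a) and (c) are as stated. For rule (b), use $\mathcal E_j$ for the last open block, and zero if there is none.

By Lemma 3(4) and $h_j(0,\cdot)=0$, a closed block contributes no error, and its $G_j$ agrees to first order with a fixed function. Moreover, whenever $G_j\ge\Delta_j$, we have $\theta(G_j/\Delta_j)=1$ and $\sigma_{j+1}=0$, both with zero gradient. All blocks are closed at the origin, so the answers there depend only on $e_1$. This completes (ii).

The *data* of block $j$ are its instance and the keys $u_j,e_j$. The observations above give two facts, valid under all three rules.

- **(F1)** If all blocks after $j$ are closed at $z$, the answer is given by a formula $O_j^+(z,\xi)$ that involves only the data of blocks $1,\dots,j$ and, when $j<J$, the key $e_{j+1}$.
- **(F2)** Suppose also that $y_j\notin\mathcal K(u_j)$ and $\|\nabla f_j(\pi_j(z))\|>\delta_j$. Then $G_j\ge\Delta_j$, and the answer has the form $\Phi_j(z,\xi,O_j(\pi_j(z),\xi))$, where $O_j$ is the oracle of instance $j$. The maps $\pi_j$ and $\Phi_j$ involve only the data of blocks $1,\dots,j-1$ and the key $e_j$.

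To check (F2), use Lemma 2. The term $E(sw)$ of $G_j$ agrees to first order with $2\Delta_j+f_j(\pi_j)+s^2\|y_j\|^2$, which is at least $\Delta_j$. Adding $\mathcal E_j$ replaces the value and gradient of $f_j$ in this expression by the answer of $O_j$. Under rule (b), block $j$ is either the last open block or has $\mathcal E_j=0$, so the same conclusion holds.

**Hardness.** Fix a method. We compare its real run with an ideal run that has phases $1,\dots,J$. Phase $j$ ends with its first call containing a point $z$ with $\|\nabla f_j(\pi_j(z))\|\le\delta_j$. That call is answered by $O_j^+$, and the earlier calls of the phase are answered by the formula in (F2). Let $T_j$ be the time from the end of phase $j-1$ to the end of phase $j$, where phase $0$ ends at time $0$. Put $T_j=\infty$ if phase $j$ never ends or is never reached.

Condition on the history at the end of phase $j-1$, on the data of the earlier blocks, and on $e_j$. None of these involves instance $j$, so it still has law $\mathcal P_j$. By Assumption 4(1) and 4(2), phase $j$ is the run of a method in the model on that instance, up to its first target query. Hence

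$$\mathbb E[T_j\wedge K_j]\ge\mathfrak m(\mathcal P_j,K_j).\tag{A.6}$$

Call a point queried in phase $j$ *lucky* if $y_j\in\mathcal K(u_j)$ or some block after $j$ is open. Until the answer to the last call of phase $j$, the ideal run is independent of $u_j,e_{j+1},\dots,e_J$. By (A.1), a lucky point is queried before time $K$ with probability at most $J\bar M(K)e^{-D/8}$.

Suppose that this does not happen. By (F1) and (F2), the real and ideal runs agree before time $K$. Every point queried in this period, before the last call of phase $J$, has $F\ge\Delta_J$. In phases $j<J$ this holds because block $J$ is closed, and in phase $J$ it follows from (F2). Therefore

$$T\wedge K\ge\Big(\sum_jT_j\Big)\wedge K\ge\sum_j(T_j\wedge K_j).$$

The right-hand side never exceeds $K$. Taking expectations and using (A.6) proves (iii). ∎

### A.5 Proof of Theorem 2

For the right-hand inequality, apply Theorem 1 with rule (b). The new instances have type $\mathcal N$ because $\|D\pi_j\|\le1$. Let $D\to\infty$, and then take the supremum over all $\mathcal P_j$ and $K_j$.

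For the left-hand inequality, fix a horizon $K$ and a prior on $2\mu$-PL instances. Query the origin, and then run stages $j=1,\dots,J$. Stage $j$ starts at a queried point $\bar x$ with $F(\bar x)\le\Delta_j$. It is skipped if $F(\bar x)<\Delta_j/2$.

Otherwise put $f=F(\bar x+\cdot)-F(\bar x)$. Then $-\Delta_j\le f\le\|\nabla f\|^2/(4\mu)$ and $\|\nabla f(0)\|^2\ge2\delta_j^2$. So the conditional law of $f$ given the history is a prior of type $\mathcal N$ on $\mathcal F(L,\Delta_j,\delta_j)$.

Run a nearly optimal method for this prior and horizon $K$, and end the stage when a value of $F$ below $\Delta_j/2$ is seen. This happens no later than the first $\delta_j$-stationary query, since $F\le\Delta_j/4$ at such a point. By averaging, these methods can be taken deterministic apart from the seeds. Only countably many histories then occur, so their concatenation is a valid method.

If $T_j$ is the length of stage $j$, then $T\wedge K\le1+\sum_j(T_j\wedge K)$. Taking expectations proves the claim. ∎

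## B A Hard Instance for the Stationarity Problem

**Lemma 4.** *Let $1\le k\le n$ be integers, and let $\Lambda\Delta/\delta^2\ge1/c$. There is an integer $T_0\ge128$, depending only on this ratio, with $T_0\gtrsim\Lambda\Delta/\delta^2$ and the following property. Put*

$$K=\frac{T_0k}{16}\quad\text{in the incremental model},$$

$$K=T_0\max\Big\{1,\frac{(1+\omega)k}{128m}\Big\}\quad\text{in the federated model with }n=m\text{ and }k\ge32.$$

*Then there is a prior $\mathcal P$ on finite sums $f=\frac1n\sum_if_i\in\mathcal F(\Lambda,\Delta,\delta)$ with $\mathfrak m(\mathcal P,K)\ge K/2$. The errors $h_i=f_i-f$ vanish at the origin, vanish identically if $k=1$, and satisfy*

$$|h_i|\lesssim\sqrt k\,\delta^2/\Lambda,\qquad\|\nabla h_i\|\lesssim\sqrt k\,\delta,\qquad\|\nabla^2h_i\|\lesssim\sqrt k\,\Lambda.\tag{B.1}$$

*Proof.* **One link.** For a unit vector $u$, put

$$g_u(v)=b(\ell_u(v))+\|v\|^2-\ell_u(v)^2,\qquad b(t)=\big(5-\sqrt{1+t^2}\big)_+^2.$$

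This function is nonnegative and $O(1)$-smooth. It is at most $16+\|v\|^2$, and it agrees with that expression to first order off $\mathcal K(u)$. It exceeds $1$ on the unit ball.

Lemma 1 gives $\langle\nabla g_u,u\rangle\le\frac12\|\nabla g_u\|$ and

$$\|\nabla g_u\|^2\ge\frac{4\ell_u^2}{1+\ell_u^2}\,b(\ell_u)+4(\|v\|^2-\ell_u^2).$$

Treating $\ell_u\ge\frac18$ and $\ell_u<\frac18$ separately, we get

$$\|\nabla g_u(v)\|^2\gtrsim g_u(v)\qquad\text{for }\|v\|\ge\tfrac14.\tag{B.2}$$

**The finite sum.** Draw independent random keys $u_1,\dots,u_{T_0}$ in dimension $kD'$, with $D'$ chosen below. Split the coordinates into $k$ equal groups. This writes $u_l$ as a sum of $k$ independent orthogonal *parts* $u_l^{(a)}$, each of norm $k^{-1/2}$.

Partition $\{1,\dots,n\}$ into $k$ classes of sizes $n_a\ge n/(2k)$. For $i$ in class $a$, put $u_{l,i}=(n/n_a)u_l^{(a)}$. These vectors have norm at most $2\sqrt k$, and their mean over $i$ is $u_l$.

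For $x=(x_1,\dots,x_{T_0})$, write

$$g_l=g_{u_l}(x_l),\qquad\sigma_l=1-\theta\Big(\sum_{p<l}g_p\Big),\qquad\varphi(v)=\theta(2-2\|v\|).$$

For a small absolute constant $\gamma$, define

$$\bar f_i(x)=\sum_{l=1}^{T_0}\Big[g_l-16-\gamma\,\sigma_l\,\varphi(x_l)\langle u_{l,i},x_l\rangle\Big],\qquad\bar f=\frac1n\sum_i\bar f_i.$$

The $l$-th term containing $\gamma$ is supported where $\|x_l\|\le1$ and $\sum_{p<l}g_p\le1$. These closed sets are disjoint, because $g_l>1$ when $\|x_l\|\le1$. By (2.1), each $\sigma_l$ has bounded first and second derivatives. Hence $\bar f$ is $O(1)$-smooth, and $\bar f_i-\bar f$ and its first two derivatives are $O(\sqrt k)$.

**The gradient.** We claim that $\|\nabla_{x_l}\bar f\|\ge\frac12\|\nabla g_l\|$ for every $l$. If $\|x_l\|\le1$, then $\sigma_p$ vanishes near $x$ for all $p>l$. We consider three ranges.

- If $\|x_l\|\le\frac12$, then $\nabla_{x_l}\bar f=\nabla g_l-\gamma\sigma_lu_l$. By (A.2), its squared norm is at least $\frac12(\|\nabla g_l\|^2+\gamma^2\sigma_l^2)$.
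- If $\frac12<\|x_l\|\le1$, then $\|\nabla g_l\|\gtrsim1$ by (B.2), and the other term has gradient $O(\gamma)$.
- If $\|x_l\|>1$, then $\nabla_{x_l}\bar f=(1+\lambda)\nabla g_l$ with $|\lambda|\le3\gamma/2$.

This proves the claim for small $\gamma$.

Now suppose that $x_{T_0}\notin\mathcal K(u_{T_0})$. If all blocks have norm at least $\frac14$, then $\|\nabla\bar f\|^2\gtrsim g_{T_0}\ge16$. Otherwise let $l$ be the first index with $\|x_l\|<\frac14$. If $\sum_{p<l}g_p\ge\frac12$, then (B.2) gives $\|\nabla\bar f\|\gtrsim1$. If not, then $\sigma_l\ge\frac12$, and the first range above gives the same conclusion.

Thus there is an absolute constant $c_1\in(0,1)$ such that $\bar f$ is $(1/c_1)$-smooth and $\|\nabla\bar f\|>c_1$ whenever $x_{T_0}\notin\mathcal K(u_{T_0})$. By the claim and (B.2), we may also require

$$-17T_0\le\bar f\le2T_0+\|\nabla\bar f\|^2/c_1.$$

Set

$$f_i(x)=\frac{\delta^2}{c_1^3\Lambda}\,\bar f_i\Big(\frac{c_1^2\Lambda}{\delta}x\Big),\qquad T_0=\Big\lfloor\frac{c_1^3\Lambda\Delta}{17\delta^2}\Big\rfloor.$$

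Then $f\in\mathcal F(\Lambda,\Delta,\delta)$ and (B.1) holds. Every $\delta$-stationary point has $x_{T_0}\in\mathcal K(u_{T_0})$.

**Hardness.** If $x_p\notin\mathcal K(u_p)$ for all $p\ge l$, the answer of $f_i$ at $x$ is given by a formula involving only $u_1,\dots,u_{l-1}$ and the part of $u_l$ that belongs to $i$. Consider an ideal run that keeps a current link $l$, starting with $l=1$, and always answers by this formula. Parts of $u_l$ become *public* as follows.

- In the incremental model, each call makes the part of the called index public. The link ends once more than $k/16$ parts are public.
- In the federated model, each round makes public the parts of all workers whose messages are not erased. The link ends if more than $k/32$ parts are then public.

When the link ends, all of $u_l$ becomes public and $l$ increases by one.

Fix the method's randomness and the erasures. Each queried point is a function of the public information and, in the federated model, of the querying worker's own part. For $k\ge32$ we have $k/32+1\le k/16$. So in both models the point depends on at most $k/16$ parts of $u_l$, and on no later key.

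The sum of those parts has norm at most $\frac14$, and the remaining coordinates are conditionally uniform. By Hoeffding's inequality, the event $x_p\in\mathcal K(u_p)$ has probability at most $e^{-D'/32}$ for each $p\ge l$. Choose $D'$ with $T_0\bar M(K)e^{-D'/32}\le\frac14$. Then with probability at least $\frac34$, the real and ideal runs agree and query no $\delta$-stationary point until time $K$ is reached or the last link ends.

In the incremental model, ending all links takes more than $K$ calls. In the federated model it takes at least $T_0$ rounds and more than $T_0k/32$ delivered messages. The expected number of messages delivered in $T_0(1+\omega)k/(128m)$ rounds is at most $T_0k/128$. By Markov's inequality, all links end before time $K$ with probability at most $\frac14$.

In both models, therefore, $\mathbb P(T\ge K)\ge\frac12$. ∎

## C Proofs for the Special Cases

### C.1 From Lemma 4 to lower bounds under the PL condition

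Choose $L'\le L$, $k\le n$, and $\Lambda$ with $\mu/c\le\Lambda\le L'$. Put $\mu'=\mu/c_0$. Apply Lemma 4 at each scale $\Delta_j$ with $\delta_j^2=\mu'\Delta_j$, and write $h_{j,i}$ for the errors at scale $j$. The number $K\ge8$ is the same at all scales.

Now apply Theorem 1 with parameters $(L',\mu')$ and rule (a) or (c). We obtain finite sums $F=\frac1n\sum_iF_i$, where $F$ is $L'$-smooth and $\mu$-PL, and $F(0)\le\Delta_1/c_0$.

For large $D$ we have $\mathbb E[T\wedge JK]\ge\frac7{16}JK$, and hence $\mathbb P(T>JK/4)\ge\frac14$. A method with expected running time at most $JK/64$ runs longer than $JK/8$ with probability at most $\frac18$. Querying its output costs at most one more unit of time. So its output satisfies $F(\hat x)\ge\Delta_J$ with probability at least $\frac18$.

Thus, if $\Delta_J>8\epsilon$, accuracy $\epsilon$ requires expected time at least of order

$$J\,\frac{k\Lambda}\mu\quad\text{(incremental)},\qquad J\,\frac\Lambda\mu\Big(1+\frac{\omega k}m\Big)\quad\text{(federated, }k\ge32).\tag{C.1}$$

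Unless stated otherwise, we take $\Delta_1=c_0\Delta$ and the largest $J$ with $\Delta_J>8\epsilon$. Then $J\gtrsim\log(\Delta/\epsilon)$.

### C.2 Proof of Corollary 1

For the upper bound, SGD with the stepsizes of [14] (see also [11]) needs at most $\max\{2\kappa(B+A/\mu)\log(2\Delta/\epsilon),\,10\kappa C/(\mu\epsilon)\}$ iterations.

For the lower bound, take $n=k$, $\Lambda=L'=L$ and rule (c). Let the oracle return $\nabla F_i$ for a uniform index $i$. Every method using this oracle belongs to the incremental model.

By (2.1) and (B.1), the $j$-th block of $\nabla F_i-\nabla F$ has norm at most

$$\theta\Big(\frac{G_j}{\Delta_j}\Big)\|\nabla h_{j,i}\|+|h_{j,i}|\,\theta'\Big(\frac{G_j}{\Delta_j}\Big)\frac{\sqrt{2LG_j}}{\Delta_j}\ \lesssim\ \sqrt{k\mu\,(G_j\wedge\Delta_j)}.$$

The blocks are orthogonal, so

$$\|\nabla F_i-\nabla F\|^2\lesssim k\mu\,(F\wedge\Delta_1).$$

The left side is zero when $k=1$. We make two choices of parameters.

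First take $k=\max\{1,\lfloor c(A/\mu+B-1)\rfloor\}$, so that $k\gtrsim B+A/\mu$. By the PL inequality, the variance is at most

$$2(A+\mu(B-1))F\le2AF+(B-1)\|\nabla F\|^2.$$

Hence (1.2) holds, and (C.1) gives the first term of the bound.

Next take $J=1$, $\Delta_1=9\epsilon$ and $k=\max\{1,\lfloor cC/(\mu\epsilon)\rfloor\}$. The variance is at most $C$, and (C.1) gives the second term. ∎

### C.3 Proof of Proposition 1

Put $r^t=g^t-\nabla f(x^t)$ and $d^t=x^{t+1}-x^t$. By (2.1), the mean of $\|\nabla f_i\|^2$ is at most $2Lf$. The vector $r^{t+1}-(1-\alpha)r^t$ is the centered error of $\mathrm{Est}$, so

$$\mathbb E_t\|r^{t+1}\|^2\le(1-\alpha)\|r^t\|^2+2VL^2\|d^t\|^2+4V\alpha^2Lf(x^t).$$

Smoothness gives the descent inequality used in [13]:

$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|d^t\|^2+\frac\eta2\|r^t\|^2.$$

Let $\Psi^t=f(x^t)+\frac\eta\alpha\|r^t\|^2$. Combining the two inequalities with the PL condition gives

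$$\mathbb E_t\Psi^{t+1}\le(1-\eta\mu+4\eta V\alpha L)f(x^t)+\Big(1-\frac\alpha2\Big)\frac\eta\alpha\|r^t\|^2-\Big(\frac1{2\eta}-\frac L2-\frac{2\eta VL^2}\alpha\Big)\|d^t\|^2.$$

The choice of $\alpha$ gives $4V\alpha L\le\mu/2$. The choice of $\eta$ makes both $L/2$ and $2\eta VL^2/\alpha$ at most $1/(4\eta)$. Therefore

$$\mathbb E_t\Psi^{t+1}\le\big(1-\tfrac12(\eta\mu\wedge\alpha)\big)\Psi^t.$$

The initialization gives $\mathbb E\|r^0\|^2\le2\alpha VL\Delta$. Since $\eta VL\le\sqrt{\alpha V/8}\le\frac18$, we have $\mathbb E\Psi^0\le2\Delta$. Finally, $1/\alpha+1/(\eta\mu)\lesssim\kappa+V\kappa^{3/2}$. ∎

### C.4 Proofs of Corollaries 2 and 3

**The instances.** Take $\Lambda=L'/\sqrt k$. This is allowed in Section C.1 when $L'=cL$ and $k\le c\kappa^2$. By (B.1) and Theorem 1(ii),

$$\|\nabla^2(h_{j,i}\circ\pi_j)\|\lesssim\sqrt k\,\Lambda+\sqrt k\,\delta_j/R_j=\sqrt k\,(\Lambda+\mu')\lesssim L'.$$

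Different $j$ involve different blocks. So under rule (a), every $F_i$ is $O(L')$-smooth.

Suppose now that $k\le c\kappa$, and use rule (c). Then (B.1) gives

$$|h_{j,i}|\le\Delta_j/2\qquad\text{and}\qquad\|\nabla h_{j,i}\|\le\sqrt{L'\Delta_j}.$$

By (2.1), the weight $\theta(G_j/\Delta_j)$ has gradient $O(\sqrt{L'/\Delta_j})$ and second derivative $O(L'/\Delta_j)$. So every $F_i$ is again $O(L')$-smooth. Since $\theta(t)\le\frac32t$ for $t\ge0$,

$$|F_i-F|\le\tfrac34\sum_jG_j\le\tfrac34F.$$

Thus every $F_i$ is nonnegative, and Assumption 3 holds.

We fix $L'=cL$ so that all components are $L$-smooth under both rules. The constants in the conditions on $k$ are chosen afterwards, and the lower threshold on $\kappa$ last.

**Proof of Corollary 2.** Take $k=\min\{n,\lfloor c\kappa\rfloor\}$ and rule (c). Then (C.1) gives the lower bound $\Omega(\kappa\sqrt k\log\frac\Delta\epsilon)$. A uniformly sampled finite sum is an online instance, so the online lower bound follows as well.

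For $n\le\kappa$, the upper bound is the $O((n+\sqrt n\kappa)\log\frac\Delta\epsilon)$ expected gradient complexity of PAGE under the PL condition [13]. For $n>\kappa$ and for the online form, it is Proposition 1 with $V=1$. ∎

**Proof of Corollary 3.** By Theorem 1(ii), the gradients at the origin are the same for all instances of the prior, so giving them to the server does not help.

With $k=32$ and rule (c), (C.1) gives $\Omega(\kappa\log\frac\Delta\epsilon)$ in both parts. For general $k\ge32$ it gives

$$\Omega\Big(\frac{\omega\kappa\sqrt k}m\log\frac\Delta\epsilon\Big).$$

For (i), use rule (a) with $k=\min\{m,\lfloor c\kappa^2\rfloor\}\gtrsim m$. For (ii), use rule (c) with $k=\min\{m,\lfloor c\kappa\rfloor\}$. This proves both lower bounds.

For the upper bounds we use the PL guarantee of DASHA [20]. With independent $\omega$-compressors and exact initial gradients, it needs $O((\omega+\kappa+\omega\kappa/\sqrt m)\log\frac\Delta\epsilon)$ rounds. When $m\le\kappa^2$, the term $\omega$ is at most $\omega\kappa/\sqrt m$. This proves (i), and it proves (ii) for $m\le\kappa$.

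For $m>\kappa$, run Algorithm 1 with $\mathrm{Est}(a_i)=\frac1m\sum_i\mathcal C_i(a_i)$. Independence of the compressors gives $V=\omega/m$, and Proposition 1 yields $O((\kappa+\omega\kappa^{3/2}/m)\log\frac\Delta\epsilon)$ rounds. ∎
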